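\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{\bf How many moments does the detection boundary in sparse regression need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing for a vector with at most $p^{1-\beta}$ non-zero coefficients in linear regression with Gaussian noise, when the design entries have a fixed standardized law. Ingster, Tsybakov and Verzelen found the detection boundary for Gaussian entries. We determine exactly which laws share it. For i.i.d.\ entries, their boundary holds in all regimes if and only if $P(|X_{ij}|>t)=O(t^{-3}\log t)$ when the noise variance is known, and if and only if $P(|X_{ij}|>t)=O(t^{-4}\log t)$ when it is unknown. Their lower bound holds for all uncorrelated designs with a given law of $|X_{ij}|$ if and only if the fourth moment is finite (known variance), or the entries are signs (unknown variance). For i.i.d.\ entries with regularly varying tails of index $q\in(2,4)$, a new boundary appears. Where it tends to zero and is of smaller order than the Gaussian one, we find the limit of the minimax error. The lower bounds rest on a reduction from many non-zero coefficients to one.
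\end{abstract}

\section{Introduction}

Suppose that we observe $(X,Y)$, where
\begin{equation}\label{mod}
Y_i=\sum_{j=1}^p\theta_jX_{ij}+\xi_i,\qquad i=1,\dots,n.
\end{equation}
The noise $\xi\sim\CN(0,\sigma^2I_n)$ is independent of $X$, and the rows of $X$ are i.i.d.\ with centered entries of unit variance. We test $\theta=0$ against the alternative that $\theta$ has at most $k=\lfloor p^{1-\beta}\rfloor$ non-zero coordinates and $\|\theta\|\ge\sigma r$. Here $\beta\in(0,1)$ is fixed and $n,p\to\infty$.

Ingster, Tsybakov and Verzelen \cite{ITV} carried the theory of the Gaussian sequence model \cite{I97,DJ} over to this problem. For i.i.d.\ Gaussian $X_{ij}$ and known $\sigma$, the smallest detectable $r$ is of order
\begin{equation}\label{gauss}
\frac{p^{1/4}}{\sqrt n}\wedge n^{-1/4}\quad(\beta\le1/2),\qquad
\varphi(\beta)\sqrt{\frac{k\log p}{n}}\wedge n^{-1/4}\quad(\beta>1/2).
\end{equation}
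Here $\varphi(\beta)=\sqrt{2\beta-1}$ for $\beta\le3/4$ and $\varphi(\beta)=\sqrt2(1-\sqrt{1-\beta})$ for $\beta>3/4$, and this constant is exact when $k\log p=o(\sqrt n)$. For unknown $\sigma$ and $\beta>1/2$, the term $n^{-1/4}$ disappears when $k\log p=o(n)$, and no fixed $r$ is detectable when $k\log p\gg n$.

In \cite{ITV}, the sharp upper bound and the results for unknown variance require a Gaussian design. The lower bound for known variance allows uncorrelated entries. It requires either sub-Gaussian tails and $\log^3p=o(n)$, or $2l$ moments and $p^{4/l}\log^2p=o(n)$. For $p=n^C$ this means more than $8C$ moments.

We find how far these assumptions can be weakened. Let $G(t)=P(|X_{ij}|>t)$, and suppose that $G$ does not depend on $i,j,n,p$. Each cell of the following table is a \emph{necessary and sufficient} condition for the Gaussian lower bounds to hold along all sequences $(n,p)$ (Theorem \ref{main}).
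\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & known variance & unknown variance\\ \hline
i.i.d.\ entries & $G(t)=O(t^{-3}\log t)$ & $G(t)=O(t^{-4}\log t)$\\
all uncorrelated designs & $EX_{ij}^4<\infty$ & $|X_{ij}|=1$ a.s.
\end{tabular}
\end{center}
For i.i.d.\ entries we also prove that the Gaussian boundary, with its constant, is attainable under finite variance alone. So the first row characterizes the laws whose boundary is the Gaussian one. Student's law with three degrees of freedom, for example, has the Gaussian boundary when $\sigma$ is known but not when $\sigma$ is unknown.

Heavier tails make detection easier, because one large entry in an active column produces an outlier in $Y$. For i.i.d.\ entries with $G(t)\sim ct^{-q}$, $2<q<4$, this happens at the radius
\[
r_*=\frac{\sqrt{2k\log(n\wedge (p/k))}}{(cnk)^{1/q}}.
\]
If $r_*$ tends to zero and is of smaller order than the Gaussian boundary, the minimax sum of errors at $r=\lambda r_*$ converges to $\exp(-\lambda^q)$ (Theorem \ref{heavy}). In particular there is no sharp threshold in this zone.

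Other work on this problem uses stronger assumptions on the design. Arias-Castro, Cand\`es and Plan \cite{ACP} impose conditions on its coherence. The random-design testing lower bounds in \cite{V,C1,C2} are Gaussian. Mukherjee and Sen \cite{MS} obtain finer risk asymptotics for sub-Gaussian rows, known variance and $n\gg p$. Carpentier et al.\ \cite{C2} prove upper bounds, up to constants, under four moments and a bounded density when $p$ is at most a fraction of $n$, and under sub-Gaussian tails for larger $p$. We know of no earlier necessary condition on the tails. Related effects occur in other models. Sparsity of the design changes the boundary in binary regression \cite{MPL}, and non-Gaussian designs help in testing sparsity \cite{CDS}. The closest analogue of Theorem \ref{heavy} is due to Li and Fithian \cite{LF}, who study the maximum test in the sequence model when the \emph{signals} have polynomial tails.

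Our lower bounds use the truncation of likelihood ratios from \cite{I97} and the variance-matched null from \cite{ITV}. The new step is Lemma \ref{reduction}. We write the prior as a $k$-fold convolution and replace its factors one at a time, as in Lindeberg's proof of the central limit theorem. It then suffices to show that a \emph{one-sparse} signal is within $o(1/k)$ of the null. This loses nothing, even in the constant $\varphi(\beta)$, and only pairs of columns enter the calculation.

\medskip
We write $X_j$ for the $j$th column of $X$, $(\cdot,\cdot)$ for the scalar product, and $E_{\theta,\sigma}$ for the expectation in \eqref{mod}. The density of $\CN(0,sI)$, in dimension $n$ or $1$, is $\phi_s$. We put $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. Constants may depend on $\beta$ and on the law of the entries.

\section{Detection problem}

Let $\Theta_k(r)$ be the set of $\theta\in\R^p$ with at most $k$ non-zero coordinates and $\|\theta\|\ge r$. The minimax errors for known and unknown variance are
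\begin{align*}
\gamma(r)&=\inf_\psi\Big\{E_{0,1}\psi+\sup_{\theta\in\Theta_k(r)}E_{\theta,1}(1-\psi)\Big\},\\
\gamma^{un}(r)&=\inf_\psi\Big\{\sup_{\sigma>0}E_{0,\sigma}\psi+\sup_{\sigma>0,\,\theta\in\Theta_k(r)}E_{\sigma\theta,\sigma}(1-\psi)\Big\}.
\end{align*}
The infima run over tests $\psi(X,Y)\in[0,1]$, which may depend on the law of $X$. Clearly $\gamma\le\gamma^{un}\le1$. Limits are taken along sequences $(n,p,r)$ with $n,p\to\infty$. Throughout,
\[
b=r/\sqrt k,\qquad x=b\sqrt{n/\log p},\qquad m=n\wedge(p/k).
\]
The radius is below the boundary of the sequence model if
\begin{equation}\label{S}
r^2=o(\sqrt p/n)\ \text{ for }\beta\le1/2,\qquad \limsup x<\varphi(\beta)\ \text{ for }\beta>1/2.
\end{equation}
Since $\varphi^2(\beta)<2\beta$, in both cases \eqref{S} implies
\begin{equation}\label{S2}
(nb^2)^2=o(p/k^2),\qquad \limsup\frac{nb^2}{2\log(p/k)}<1.
\end{equation}

We study two properties of a design. Each is required to hold for every $\beta\in(0,1)$ and every sequence $(n,p,r)$.
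\begin{itemize}
\item[$\mathbf L$:] If \eqref{S} holds and $nr^4\to0$, then $\gamma(r)\to1$.
\item[$\mathbf L^{un}$:] If \eqref{S} holds, $r=O(1)$ and $xr\to0$, then $\gamma^{un}(r)\to1$.
\end{itemize}
Property $\mathbf L$ is the conclusion of Theorem 4.1 of \cite{ITV}, with no relation between $n$ and $p$. Property $\mathbf L^{un}$ contains both conclusions of Theorem 4.5 of \cite{ITV}. Indeed, \eqref{S} and $k\log p=o(n)$ give $r\to0$, while a fixed $r$ and $k\log p\gg n$ give $x\to0$.

\section{Assumptions on $X$}

Fix a random variable $U$ with $EU=0$ and $EU^2=1$, and put
\[
G(t)=P(|U|>t),\qquad \omega(t)=\min(t^2,t^4).
\]
We always assume that the rows of $X$ are i.i.d., that $EX_{ij}=0$, and that $|X_{ij}|$ is distributed as $|U|$. We use the following conditions.

\smallskip\noindent{\bf A1.} The entries of a row are uncorrelated.

\noindent{\bf A2.} The entries of a row are pairwise independent copies of $U$.

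\noindent{\bf A3.} The entries of a row are independent copies of $U$.

\noindent{\bf A4.} $X_{ij}=|U_i|\e_{ij}$, where the $U_i$ are copies of $U$, the $\e_{ij}$ are uniform signs, and all these variables are independent.

\smallskip\noindent Thus {\bf A3} $\Rightarrow$ {\bf A2} $\Rightarrow$ {\bf A1}. The design {\bf A4} also satisfies {\bf A1}, and it supplies our counterexamples in that class.

\section{Main results}

\begin{theorem}\label{main}\
\begin{itemize}
\item[(i)] Under {\bf A3}, $\mathbf L$ holds if and only if $G(t)=O(t^{-3}\log t)$ as $t\to\infty$.
\item[(ii)] Under {\bf A3}, $\mathbf L^{un}$ holds if and only if $G(t)=O(t^{-4}\log t)$ as $t\to\infty$.
\item[(iii)] $\mathbf L$ holds for every design satisfying {\bf A1} if and only if $EU^4<\infty$.
\item[(iv)] $\mathbf L^{un}$ holds for every design satisfying {\bf A1} if and only if $|U|=1$ a.s.
\end{itemize}
The conditions in (i) and (ii) remain sufficient under {\bf A2}.
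\end{theorem}

When the condition in (i) or (ii) fails, the proof shows that the property stays false if $\varphi(\beta)$ is replaced by any positive constant.

\subsection{Lower bounds}

Sufficiency in Theorem \ref{main} follows from two bounds that allow any tail.

\begin{theorem}\label{low2}
Assume {\bf A2}, \eqref{S} and $nkE\omega(bU)\le m^{o(1)}$. Let $\tau=\tau_{n,p}\ge1$ satisfy
\begin{equation}\label{tau}
\limsup\frac{\tau^2}{2\log n}<1,\qquad \limsup\frac{\tau^2+nb^2}{2\log(p/k)}<1.
\end{equation}
Then
\[
\gamma^{un}(r)\ge\exp\{-nkG(\tau/b)\}-o(1).
\]
If also $nr^4\to0$, the same bound holds for $\gamma(r)$.
\end{theorem}

By \eqref{S2}, the choice $\tau=c_\beta\sqrt{\log m}$ satisfies \eqref{tau} for a small constant $c_\beta>0$.

\begin{theorem}\label{low1}
Assume {\bf A1}, \eqref{S} and $nE\omega(rU)\to0$. Then $\gamma(r)\to1$.
\end{theorem}

\subsection{Upper bounds}

The next theorem needs no moment beyond the second.

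\begin{theorem}\label{up}
Assume {\bf A3}.
\begin{itemize}
\item[(i)] If $nr^4\to\infty$, then $\gamma(r)\to0$.
\item[(ii)] If $n(r^2\wedge1)/\sqrt p\to\infty$, then $\gamma^{un}(r)\to0$.
\item[(iii)] If $\beta>1/2$, $k\log p=o(n)$ and $\liminf x>\varphi(\beta)$, then $\gamma^{un}(r)\to0$.
\end{itemize}
\end{theorem}

\begin{proposition}\label{scale}
Assume {\bf A4}. If $nE\min(r^4U^4,1)\to\infty$, then $\gamma(r)\to0$. If $|U|$ is not a.s.\ constant and $nr^4\to\infty$, then $\gamma^{un}(r)\to0$.
\end{proposition}

\subsection{Detection boundary under heavy tails}

Let $G$ be regularly varying with index $-q$, where $2<q<4$. Choose $a_N$ with $NG(a_N)\to1$, so that $a_N=N^{1/q+o(1)}$, and set
\[
r_*=\sqrt{2k\log m}\,/\,a_{nk}.
\]

\begin{theorem}\label{heavy}
For such $G$, assume {\bf A3}, \eqref{S}, $r\to0$ and $r/r_*\to\lambda\in[0,\infty]$. If $0<\lambda<\infty$, assume also that $x\to0$. Then
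\[
\gamma^{un}(r)\to\exp(-\lambda^q).
\]
If moreover $nr^4\to0$, then $\gamma(r)$ has the same limit.
\end{theorem}

For $\lambda>0$ the limit is attained by the test \eqref{lev} below, which does not depend on $G$, $k$, $r$ or $\sigma$. The theorem leaves out the crossover where $r$, $r_*$ and the Gaussian boundary are all of the same order.

\begin{remark}
Let $\beta>1/2$ and $k=n^{\alpha+o(1)}$. For known variance, $r_*$ is polynomially smaller than \eqref{gauss} when
\[
\frac{q-2}2<\alpha<\frac{4-q}{2(q-2)}.
\]
This interval is non-empty exactly when $q<3$. For unknown variance, $r_*$ is the boundary when $(q-2)/2<\alpha<2/(q-2)$. This interval contains values $\alpha>1$. There a vanishing radius is detectable, whereas under a Gaussian design no fixed radius is.
\end{remark}

\begin{remark}
For the same tails, Theorem \ref{low1} and \eqref{kar} show that property $\mathbf L$ holds under {\bf A1} once $n^{-1/4}$ is replaced by $1/a_n=n^{-1/q+o(1)}$. By Proposition \ref{scale}, this order cannot be improved.
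\end{remark}

\section{Proofs of the lower bounds}

\subsection{The prior and the reduction to one coefficient}

Let $J_1,\dots,J_k$ be uniform on $\{1,\dots,p\}$ and let $\e_1,\dots,\e_k$ be uniform signs, all independent. Let $\pi$ be the law of $\theta=b\sum_{l\le k}\e_le_{J_l}$, where $(e_j)$ is the canonical basis. This vector has at most $k$ non-zero coordinates. The ratio $\|\theta\|^2/r^2$ has mean $1$ and variance at most $2/p$. Hence $\pi(\Theta_k(r/(1+p^{-1/4})))\to1$.

Multiplying $r$ and $\tau$ by $1+p^{-1/4}$ affects neither the hypotheses of Theorems \ref{low2} and \ref{low1} nor the ratio $\tau/b$. It therefore suffices to bound the sum of errors with the type II error averaged over $\pi$.

\begin{lemma}\label{reduction}
Let $V_1,\dots,V_p\in\R^n$ be functions of $X$, and let $c\in[0,1]$, $s\ge0$. Put
\[
f_X(y)=\frac1{2p}\sum_{j=1}^p\{\phi(y-V_j)+\phi(y+V_j)\},\qquad
\Delta=E\int(c\phi_{1+s}-f_X)_+,
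\]
and $\delta=P(V_{J_l}\ne bX_{J_l}\text{ for some }l\le k)$. Then every test satisfies
\[
E_{0,\sqrt{1+ks}}\,\psi+\int E_{\theta,1}(1-\psi)\,\pi(d\theta)\ge c^k-k\Delta-\delta.
\]
\end{lemma}

\begin{proof}
At a cost $\delta$, replace $X\theta$ by $\sum_l\e_lV_{J_l}$. Fix $X$, let $\mu$ be the law of $\e_1V_{J_1}$, and put $\nu_l=\mu^{*l}*\phi_{1+(k-l)s}$. Then $\nu_k$ is the conditional density of $Y$ under the modified alternative, and $\nu_0=\phi_{1+ks}$.

With $D=(c\phi_{1+s}-f_X)_+$ we have $\mu*\phi=f_X\ge c\phi_{1+s}-D$. Convolve this inequality with the probability measure $\mu^{*(l-1)}*\CN(0,(k-l)sI_n)$. We get $\nu_l\ge c\nu_{l-1}-D_l$, where $D_l\ge0$ and $\int D_l=\int D$. By induction, $\nu_k\ge c^k\nu_0-\sum_lD_l$.

Integrate against $1-\psi$ and average over $X$. If $\alpha=E_{0,\sqrt{1+ks}}\,\psi$, the sum of errors is at least $\alpha+c^k(1-\alpha)-k\Delta-\delta$.
\end{proof}

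\subsection{The truncated likelihood ratio of one column}

In this section $\sE$ denotes integration in $y\in\R^n$ against $\phi$. For $V\in\R^n$ and $z\in(0,\infty]$, put
\[
g_{V,z}(y)=\phi(y-V)\,\1\{(V,y-V)\le z\|V\|\},\qquad
\ell_{V,z}(y)=\frac{g_{V,z}(y)+g_{V,z}(-y)}{2\phi(y)},
\]
with no restriction if $z=\infty$. Let $Q=\|V\|^2$ and $Z\sim\CN(0,1)$. Then $\sE\ell_{V,z}\ge\Phi(z)$, and by convexity
\begin{equation}\label{second}
\sE\ell_{V,z}^2\le\int g_{V,z}^2/\phi= E\big[e^{Q/2+\sqrt QZ};Z\le z\big]=e^Q\Phi(z-\sqrt Q)\qquad(V\neq0).
\end{equation}
Set $z_0=\sqrt{2\log k}$ if $nb^2>2$ and $z_0=\infty$ otherwise. Write $\ell_V=\ell_{V,z_0}$, and note that $\Phi(-z_0)=o(1/k)$.

\begin{lemma}\label{column}
Assume \eqref{S}.
\begin{itemize}
\item[(a)] Uniformly in $\|V\|^2\le nb^2+2$, we have $\sE(\ell_V-1)^2\le C\|V\|^4+o(p/k^2)$.
\item[(b)] If $\|V\|^2$ and $\|V'\|^2$ lie in $[nb^2-1,nb^2+1]$, then
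\[
|\sE\ell_V\ell_{V'}-\sE\ell_V\,\sE\ell_{V'}|\le4\{\cosh(2(V,V'))-1\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $nb^2\le2$, then $\sE\ell_V=1$ and $\sE\ell_V\ell_{V'}=\cosh((V,V'))$, and both claims follow. Let $nb^2>2$. By \eqref{S2} we may assume that $\beta>1/2$.

(a) By \eqref{second}, $\sE\ell_V^2\le\exp\{Q-(\sqrt Q-z_0)_+^2/2\}$, which increases with $Q$. Hence $(k^2/p)\,\sE\ell_V^2\le p^{F(x)+o(1)}$, where
\[
F(x)=1-2\beta+x^2-\tfrac12\big(x-\sqrt{2-2\beta}\big)_+^2 .
\]
The function $F$ is strictly increasing on $[0,\infty)$, and substitution gives $F(\varphi(\beta))=0$ on both branches of $\varphi$. Thus $\sE(\ell_V-1)^2\le1+\sE\ell_V^2=o(p/k^2)$.

(b) The function $\ell_V$ is an even function of $Z=(V,y)/\|V\|$, and $0\le\ell_V\le e^{-Q/2}\cosh(\sqrt QZ)$. Let $\hat\ell_V(i)$ be its coefficients in the orthonormal Hermite basis, and put $\Gamma_V(\varrho)=\sum_{i\ge2}\hat\ell_V(i)^2\varrho^i$. Mehler's formula and the pointwise bound give
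\[
\Gamma_V(\varrho)\le\cosh(\varrho Q),\qquad 0\le\varrho\le1.
\]
Here $Q>1$ and $\Gamma_V(\varrho)/\varrho^2$ is non-decreasing. So $\Gamma_V(\varrho)\le(\varrho Q)^2\cosh1$ for $\varrho\le1/Q$. Together the two bounds give $\Gamma_V(\varrho)\le4\{\cosh(\varrho Q)-1\}$ on $[0,1]$.

Now take $\varrho=|(V,V')|/(\|V\|\|V'\|)$. The odd coefficients vanish, so by Mehler's formula and the Cauchy--Schwarz inequality the covariance is at most $\sqrt{\Gamma_V(\varrho)\Gamma_{V'}(\varrho)}$ in absolute value. Both $\varrho\|V\|^2$ and $\varrho\|V'\|^2$ are at most $\sqrt3\,|(V,V')|$.
\end{proof}

\subsection{Proof of Theorem \ref{low2}}

Put
\[
\Lambda=\max\{nkE\omega(bU),\log m\},\qquad \kappa=\Lambda/(nk),\qquad z_1=2\sqrt{\log\Lambda}.
\]
Then $\Lambda\to\infty$, $\Lambda=m^{o(1)}$ and $z_1=o(\sqrt{\log m})$. Since $\log m=O(\log k)$, also $\Lambda=k^{o(1)}$. From $\kappa\ge E\omega(bU)\ge(b^4\wedge1)E\omega(U)$ we get $b^4=O(\kappa)=o(1)$. We apply Lemma \ref{reduction} with $V_j=bX_j$ and $s=b^2$.

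\subsubsection{Truncation}

Let $V=(v_1,\dots,v_n)$ be distributed as $bX_1$, and put $Q_0=\sum_iv_i^2\1\{|v_i|\le1\}$. Suppose that $Q_0\le nb^2+2$ and $\max_i|v_i|\le\tau$. We then call $V$ \emph{regular} if no $|v_i|$ exceeds $1$, and \emph{spiked} if exactly one does. Set $\ell_j=\ell_{V_j,z_0}$ if $V_j$ is regular, $\ell_j=\ell_{V_j,z_1}$ if it is spiked, and $\ell_j=0$ in all other cases.

For $u\in[0,1]$ and $t\ge0$ we have $e^{tu}\le1+tu+e^tu^2$. Markov's inequality with $e^t=1/(n\kappa)$ gives
\[
P(Q_0>nb^2+2)\le\exp(-2t+e^tn\kappa)=e(n\kappa)^2=o(1/k).
\]
Also $P(|v_i|>1)\le\kappa$. So at least one $|v_i|$ exceeds $1$ with probability at most $n\kappa=\Lambda/k$, and at least two do with probability at most $(n\kappa)^2=o(1/k)$.

Let $\bar\ell(y)=E\ell_1(y)$. Since $f_X\ge\phi\,p^{-1}\sum_j\ell_j$, we have $\Delta\le\Delta_1+\Delta_2$, where
\[
\Delta_1=E\,\sE\Big|\frac1p\sum_j(\ell_j-\bar\ell)\Big|,\qquad \Delta_2=\int|\bar\ell\phi-c\phi_{1+b^2}|.
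\]
We show that both terms are $o(1/k)$ for a suitable $c$.

\subsubsection{Evaluation of $\Delta_1$}

The columns are pairwise independent, so $\Delta_1^2\le p^{-1}E\,\sE(\ell_1-1)^2$. By Lemma \ref{column}(a) and \eqref{S2}, regular columns contribute to $E\,\sE(\ell_1-1)^2$ at most
\[
CEQ_0^2+o(p/k^2)\le C\{(nb^2)^2+\Lambda/k\}+o(p/k^2)=o(p/k^2).
\]
A spiked column has $Q\le nb^2+2+\tau^2$. By \eqref{second} and \eqref{tau}, it satisfies
\[
\sE\ell_1^2\le e^{Q/2+z_1\sqrt Q}\le(p/k)^{1-\e}
\]
for some fixed $\e>0$. The columns that are not regular therefore contribute $O((\Lambda/k)(p/k)^{1-\e})=o(p/k^2)$. Thus $\Delta_1=o(1/k)$.

\subsubsection{Evaluation of $\Delta_2$}

Let $\xi\sim\CN(0,I_n)$ be independent of $V$. Let $\mathcal A$ be the event that $V$ is regular and $(V,\xi)\le z_0\|V\|$, or that $V$ is spiked and $(V,\xi)\le z_1\|V\|$. Then $\bar\ell\phi$ is the symmetrization of the density of the measure $P(V+\xi\in\cdot\,,\mathcal A)$. We replace $\mathcal A$ by the product event $\mathcal B=\bigcap_iB_i$, where
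\[
B_i=\{|v_i|\le1\}\cup\{|v_i|\le\tau,\ |\xi_i|\le z_1\}.
\]
Both events are contained in $\mathcal C=\{\max_i|v_i|\le\tau\}$. By the bounds above,
\[
P(\mathcal C\setminus\mathcal A)+P(\mathcal C\setminus\mathcal B)\le o(1/k)+\Phi(-z_0)+3n\kappa\Phi(-z_1)=o(1/k).
\]
Take $c=P(\mathcal B)$. Then
\begin{equation}\label{ck}
c^k\ge P(\mathcal C)^k-o(1)=\exp\{-nkG(\tau/b)\}-o(1).
\end{equation}
Let $f$ be the density of $v_1+\xi_1$ given $B_1$, and let $\check f(y)=f(-y)$. We obtain $\Delta_2\le o(1/k)+\chi$, where $\chi^2$ is the chi-square divergence of $\frac12(f^{\otimes n}+\check f^{\otimes n})$ from $\CN(0,(1+b^2)I_n)$.

We expand $f$ in $L^2(\R,dy/\phi(y))$, and the $O$-terms for functions refer to this norm. The Hermite polynomials $H_l$ satisfy $\phi(\cdot-v)=\sum_lv^l\phi H_l/l!$ and $\int H_lH_{l'}\phi=l!\,\1\{l=l'\}$. Hence, for $|v|\le1$,
\[
\phi(\cdot-v)=\phi\sum_{l=0}^3\frac{v^lH_l}{l!}+O(v^4),\qquad
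\phi_{1+b^2}=\phi\Big(1+\frac{b^2H_2}2\Big)+O(b^4).
\]
The moments $\mu_l=E[v_1^l;|v_1|\le1]$ satisfy
\[
|\mu_0-1|,\ |\mu_1|,\ |\mu_2-b^2|,\ \mu_4\le\kappa,\qquad \mu_3^2\le b^2\kappa .
\]
For $|v|\le\tau$, the function $\phi(y-v)\1\{|y-v|\le z_1\}$ has squared norm at most $M=\exp(\tau^2/2+\tau z_1)$. By \eqref{tau}, $M\le n^{1-\e}$ for some fixed $\e>0$. By Minkowski's inequality, the values $|v_1|>1$ contribute $O(\kappa\sqrt M)$ to $f$. Since $P(B_1)=1-O(\kappa)$,
\[
f-\phi_{1+b^2}=\frac{\mu_3}{6P(B_1)}\,\phi H_3+O(\kappa\sqrt M).
\]

Let $A_+$ and $A_-$ be the squared norms of the even and odd parts of this difference in $L^2(dy/\phi_{1+b^2})$. As $\phi_{1+b^2}\ge\phi/\sqrt{1+b^2}$, we have $A_+\le C\kappa^2M$ and $A_-\le C(\kappa^{3/2}+\kappa^2M)$. Therefore
\[
k^2nA_+\le\frac{C\Lambda^2M}{n}\to0,\qquad
knA_-\le\frac{C\Lambda^{3/2}}{\sqrt{nk}}+\frac{C\Lambda^2M}{nk}\to0 .
\]
It follows that
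\[
\chi^2=\tfrac12(1+A_++A_-)^n+\tfrac12(1+A_+-A_-)^n-1\le e^{nA_+}\cosh(nA_-)-1=o(k^{-2}).
\]

Thus $k\Delta\to0$. Lemma \ref{reduction} and \eqref{ck} give the bound for $\gamma^{un}$. If $nr^4\to0$, the total variation distance between $\CN(0,(1+r^2)I_n)$ and $\CN(0,I_n)$ tends to zero, which gives the bound for $\gamma$. \qed

\subsection{Proof of Theorem \ref{low1}}

Put $\eta=nE\omega(rU)\to0$ and $R_i^2=p^{-1}\sum_jX_{ij}^2$. For $u\geq0$, the quantity $\min(u,u^2)$ lies between the convex function $u^2/(1+u)$ and twice that function. Also $\omega(\sqrt k\,t)\ge k\omega(t)$. Hence
\begin{equation}\label{om}
nE\omega(rR_1)\le2\eta,\qquad nE\omega(bU)\le\eta/k .
\end{equation}
We apply Lemma \ref{reduction} with $c=1$, $s=0$ and the vectors $V_j$ with coordinates
\[
V_{ij}=bX_{ij}\,\1\{b|X_{ij}|\le1,\ rR_i\le1\}.
\]
By \eqref{om}, $\delta\le nP(rR_1>1)+nkG(1/b)\le3\eta$.

Fix $j,l$ and let $W=r\max(|X_{1j}|,|X_{1l}|,R_1)$. Then $nE\omega(W)\le4\eta$ and $b^2|X_{1j}X_{1l}|\le W^2/k$. Moreover $V_{1j}V_{1l}=b^2X_{1j}X_{1l}$ unless $W>1$. By {\bf A1},
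\begin{equation}\label{mean}
\big|E(V_j,V_l)-nb^2\1\{j=l\}\big|\le4\eta/k .
\end{equation}
The numbers $d_{jl}=nEV_{1j}^2V_{1l}^2$ satisfy
\begin{equation}\label{var}
d_{jl}\le\eta/k,\qquad \frac1{p^2}\sum_{j,l}d_{jl}\le\frac n{k^2}E[r^4R_1^4;rR_1\le1]\le\frac{2\eta}{k^2}.
\end{equation}
In particular $E(\|V_j\|^2-nb^2)^2=o(1/k)$, uniformly in $j$.

Let $\ell_j=\ell_{V_j}$ if $|\|V_j\|^2-nb^2|\le1$ and $\ell_j=0$ otherwise. Put $L=p^{-1}\sum_j\ell_j$. Then $f_X\ge\phi L$, $\sE L\le1$ and $E\,\sE L=1-o(1/k)$. Hence
\[
\Delta\le o(1/k)+\{E\,\sE(L-\sE L)^2\}^{1/2}.
\]
By Lemma \ref{column}(a) and \eqref{S2}, the diagonal terms contribute $o(k^{-2})$ to the expression in braces. For $j\ne l$, we use the independence of the rows and the inequality $e^t\le1+t+2t^2$ for $|t|\le2$. By \eqref{mean},
\[
E\cosh(2(V_j,V_l))-1\le\cosh(8\eta/k)\,e^{8d_{jl}}-1\le C(\eta^2/k^2+d_{jl}).
\]
By Lemma \ref{column}(b) and \eqref{var}, the off-diagonal terms also contribute $o(k^{-2})$. So $k\Delta\to0$. \qed

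\subsection{Sufficiency in Theorem \ref{main}}

Assume {\bf A2} and $G(t)=O(t^{-d}\log t)$. Consider a sequence as in $\mathbf L$ if $d=3$, and as in $\mathbf L^{un}$ if $d=4$. Then $b\to0$, and
\begin{equation}\label{parts}
E\omega(bU)=4b^4\int_0^{1/b}t^3G(t)\,dt+2b^2\int_{1/b}^\infty tG(t)\,dt
\end{equation}
is $O(b^d\log^2(1/b))$. Put $N=nkb^d\log^2(1/b)$. Passing to subsequences, we distinguish three cases.

\smallskip\noindent{\bf Case 1:} $b\le1/n$. Then $N=nr^2b^{d-2}\log^2(1/b)\le r^2n^{3-d}\log^2n\to0$.

\smallskip\noindent{\bf Case 2:} $b>1/n$ and $k\le n^{1/4}$. Then $b^2=O(\log n/n)$, so $N\le n^{-1/4+o(1)}$.

\smallskip\noindent In these two cases $nkG(1/b)\le nkE\omega(bU)\to0$, and we apply Theorem \ref{low2} with $\tau=1$.

\smallskip\noindent{\bf Case 3:} $b>1/n$ and $k>n^{1/4}$. Since $k=r^2/b^2=O(n^2)$, we have $\log p\asymp\log n\asymp\log m$. The identities
\[
nkb^3=\sqrt n\,r^2x\sqrt{\log p},\qquad nkb^4=(xr)^2\log p
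\]
give $nkb^d=o((\log n)^{d/2-1})$. Thus $N\le m^{o(1)}$. For $\tau=c_\beta\sqrt{\log m}$,
\[
nkG(\tau/b)\le Cnkb^d\tau^{-d}\log n\to0,
\]
and Theorem \ref{low2} applies again. This proves sufficiency in (i) and (ii).

\smallskip
Part (iii) follows from Theorem \ref{low1}, because $nE\omega(rU)\le nr^4EU^4$. Part (iv) follows from (ii) under {\bf A2}, because two centered uncorrelated signs are independent. \qed

\subsection{Lower bound in Theorem \ref{heavy}}

Let $\lambda<\infty$, so that $b=(\lambda+o(1))\sqrt{2\log m}/a_{nk}$. By \eqref{kar} and \eqref{potter}, $nkE\omega(bU)=O(\log^2m)$. If $\lambda=0$, take $\tau=c_\beta\sqrt{\log m}$; then $nkG(\tau/b)\to0$. If $\lambda>0$, then $x\to0$, so $\tau=(1-\e)\sqrt{2\log m}$ satisfies \eqref{tau} for every $\e\in(0,1)$. In this case $nkG(\tau/b)\to(\lambda/(1-\e))^q$. Apply Theorem \ref{low2} and let $\e\to0$. \qed

\section{Proofs of the upper bounds}

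All the tests used for $\gamma^{un}$ are invariant under rescaling of $Y$, so we take $\sigma=1$. Put
\[
v=X\theta,\qquad \vartheta=\theta/\sqrt{1+\|\theta\|^2},\qquad \tilde Y=Y/\sqrt{1+\|\theta\|^2}.
\]
Under {\bf A3}, $\|\tilde Y\|^2/n\to1$ in probability by Lemma \ref{ui}. This and all the estimates below are uniform over the vectors $\theta$ under consideration.

\subsection{Tests based on the size of the responses}

Here we prove Theorem \ref{up}(i) and Proposition \ref{scale}. Let $w_i\in[0,1]$ be a fixed function of the $i$th row, and put
\[
T=\sum_iw_i\big(2^{-1/2}-e^{-Y_i^2/2}\big).
\]
Given $X$, the $i$th bracket has mean $2^{-1/2}(1-e^{-v_i^2/4})\ge c\min(v_i^2,1)$. Also $\Var T\le nEw_1^2$. By Chebyshev's inequality, $\gamma(r)\to0$ provided that
\[
nEw_1^2\to\infty,\qquad E[w_1\min(v_1^2,1)]\ge cEw_1^2\quad\text{on }\Theta_k(r).
\]
Under {\bf A3}, the second condition holds for $w_i=r^2\wedge1$ by Lemma \ref{ui}. Under {\bf A4}, it holds for $w_i=\min(r^2X_{i1}^2,1)$. Indeed, by the Paley--Zygmund inequality, $(\sum_j\theta_j\e_{1j})^2\ge\|\theta\|^2/2$ with probability at least $1/12$. This proves Theorem \ref{up}(i) and the first part of the proposition.

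For the second part, choose bounded intervals $I_1,I_2$, each of positive probability for $|U|$, such that the numbers $\mu_l=E[U^2\mid|U|\in I_l]$ satisfy $\mu_1<\mu_2$. Given $|X_{i1}|\in I_l$, the variable $Y_i^2$ has mean $1+\mu_l\|\theta\|^2$ and second moment at most $C(1+\mu_l\|\theta\|^2)^2$. The ratio of the averages of $Y_i^2$ over the two groups of rows is therefore
\[
\frac{1+\mu_2\|\theta\|^2}{1+\mu_1\|\theta\|^2}\,\big(1+O_P(n^{-1/2})\big).
\]
The fraction is $1$ under the null and at least $1+c(r^2\wedge1)$ on $\Theta_k(r)$. So the ratio separates the hypotheses when $nr^4\to\infty$. \qed

\subsection{A $U$-statistic with bounded covariates}

Choose a function $\zeta$, bounded by a constant $K$, with $E\zeta(U)=0$, $E\zeta^2(U)=1$ and $\rho=EU\zeta(U)>0$. By truncating and standardizing $U$ we can make $\rho\le1$ as close to $1$ as we wish. Put $\bar X_{ij}=\zeta(X_{ij})$.

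For Theorem \ref{up}(ii) we use the $U$-statistic of \cite{ITV} with $\bar X$ in place of $X$. The vectors $W_i=(\tilde Y_i\bar X_{ij})_{j\le p}$ have mean $\rho\vartheta$. The matrix $EW_1W_1^\top$ has diagonal entries at most $K^2$ and off-diagonal entries $2\rho^2\vartheta_j\vartheta_l$, so its operator norm is at most $K^2+2$. For $T=\sum_{i\ne i'}(W_i,W_{i'})$, Hoeffding's decomposition gives
\[
ET=n(n-1)\rho^2\|\vartheta\|^2,\qquad \Var T\le C(n^2p+n^3\|\vartheta\|^2).
\]
On $\Theta_k(r)$ we have $\|\vartheta\|^2\ge(r^2\wedge1)/2\gg\sqrt p/n$. The statistic $nT/\|\tilde Y\|^2$ can be computed from $(X,Y)$. Reject when it exceeds $\rho^2n^2(r^2\wedge1)/4$. By Chebyshev's inequality both errors tend to zero. \qed

\subsection{Counting large scores}

We prove Theorem \ref{up}(iii). Put $T_p=\sqrt{\log p}$ and $y_j=(\bar X_j,Y)/\|Y\|$.

\subsubsection{Removing large coefficients}\label{remove}

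This step uses only {\bf A3}, $k\log p=o(n)$ and $\liminf x>0$. Reject if $\max_j|y_j|>2KT_p$. By Hoeffding's inequality given $Y$, the type I error is at most $2/p$. For each $j$, Chebyshev's inequality gives
\[
y_j=(1+o_P(1))\big(\rho\sqrt n\,\vartheta_j+O_P(1)\big).
\]
So the test detects every $\theta$ with $\max_j|\vartheta_j|\ge3KT_p/(\rho\sqrt n)$.

For the remaining $\theta\in\Theta_k(r)$ we have $\|\vartheta\|^2=O(k\log p/n)=o(1)$. The numbers $\sqrt n|\theta_j|/T_p$ are then bounded, at most $k$ of them are non-zero, and their squares sum to at least $kx^2$. Fix $0<x'<\liminf x$. For some $c>0$, the remaining vectors satisfy
\begin{equation}\label{flat}
\|\theta\|=o(1),\qquad |J|\ge ck,\quad\text{where } J=\{j:\sqrt n|\theta_j|\ge x'T_p\}.
\end{equation}

\subsubsection{The remaining vectors}

We use Higher Criticism at the single level $u=\min(2\varphi(\beta),\sqrt2)$, as in the analysis in \cite{DJ,ITV}. Choose $x'$, $\zeta$ and $x''$ so that
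\[
\varphi(\beta)<x''<\rho x'\le x'<\min(u,\liminf x).
\]
Let $N=\#\{j:|y_j|>uT_p\}$. Let $\bar X'$ be an independent copy of $\bar X_1$, and put $\Pi=P(|(\bar X',Y)|>uT_p\|Y\|\mid Y)$. Reject if
\[
N>p\Pi+(\log p)\sqrt{1+p\Pi}.
\]
Under the null, $N$ is binomial $(p,\Pi)$ given $Y$, so the type I error tends to zero.

Let $\theta$ satisfy \eqref{flat}. Given $\xi$, the variables $\hat y_j=(\bar X_j,\xi)/\|\xi\|$ are i.i.d. With probability tending to one, $\max_i|\xi_i|/\|\xi\|\le2\sqrt{\log n/n}$, and this is $o(1/T_p)$ since $\log p=O(\log n)$. On this event, for each fixed $t\in\R$,
\[
\log E[e^{tT_p\hat y_j}\mid\xi]=(t^2/2+o(1))\log p,
\]
because $\zeta$ is bounded. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, applied along any sequence of such $\xi$, gives
\begin{equation}\label{md}
P(\pm\hat y_j>tT_p\mid\xi)=p^{-t^2/2+o(1)}\qquad\text{for each fixed }t>0.
\end{equation}
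We have $\|v\|=o_P(\sqrt n)$. Applying \eqref{md} to $(\bar X',\xi)$ and Hoeffding's inequality to $(\bar X',v)$, we get $\Pi\le p^{-u^2/2+o_P(1)}$.

Next we show that
\begin{equation}\label{cross}
\max_j|(\bar X_j,v)-n\rho\theta_j|=O_P(\|\theta\|\sqrt n\,T_p)=o_P(\sqrt n\,T_p).
\end{equation}
Split $v_i$ at the level $B=\|\theta\|\sqrt n/T_p$. For all $j$ at once, the terms with $|v_i|>B$ contribute at most $K\sum_i|v_i|\1\{|v_i|>B\}$, whose mean is at most $Kn\|\theta\|^2/B$. The other terms are bounded by $KB$ and have variance at most $K^2\|\theta\|^2$. Bernstein's inequality and a union bound over $j$ now give \eqref{cross}.

By \eqref{cross}, with probability tending to one, every $j\in J$ with $\sgn(\theta_j)\hat y_j>(u-x'')T_p$ is counted in $N$. By \eqref{md}, the conditional mean of the number of these indices is $p^{h+o(1)}$, where
\[
h=1-\beta-\tfrac12(u-x'')^2>1-\beta-\tfrac12(u-\varphi(\beta))^2=\tfrac12-\tfrac14u^2\ge0 .
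\]
By conditional independence, their number is $p^{h+o_P(1)}$. This dominates both $k\Pi$ and $(\log p)\sqrt{1+p\Pi}$. The columns outside the support of $\theta$ are independent of $Y$, and they contribute at least $(p-k)\Pi-O_P(\sqrt{p\Pi})$ to $N$. So the test rejects with probability tending to one. \qed

\subsection{Outliers in rows of high leverage}

Order the rows by decreasing $\max_j|X_{ij}|$, breaking ties by index, and let $\rk(i)$ be the rank of row $i$. With $H=\log\log(n\wedge p)$, define the weighted Bonferroni test
\begin{equation}\label{lev}
\psi^{lev}=\1\Big\{|Y_i|>\frac{\|Y\|}{\sqrt n}\big(\sqrt{2\log\rk(i)}+H\big)\text{ for some }i\Big\}.
\end{equation}
Under the null, $Y$ is independent of the ranks and $\|Y\|/\sqrt n=1+O_P(n^{-1/2})$. The type I error is therefore at most
\[
o(1)+\sum_{l\ge1}2\Phi\big(-\sqrt{2\log l}-H/2\big)\le o(1)+e^{-H^2/8}\sum_{l\ge1}l^{-1}e^{-(H/2)\sqrt{2\log l}}=o(1).
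\]

\begin{lemma}\label{power}
Assume {\bf A3} and fix $\e\in(0,1)$. For $t_j\in(0,\infty]$, put $m_j=n\wedge\max\{p/k,\,npG(t_j)\}$. Suppose that
\[
|\vartheta_j|t_j\ge(1+\e)\sqrt{2\log m_j}\qquad\text{whenever }t_j<\infty.
\]
Then, uniformly in $\theta$ and $(t_j)$,
\[
E_{\theta,1}(1-\psi^{lev})\le\exp\Big\{-n\sum_jG(t_j)\Big\}+o(1).
\]
\end{lemma}

\begin{proof}
Put $\Sigma=n\sum_jG(t_j)$ and fix $A>0$. Choose a set $I$ of pairs $(i,j)$ with $\Sigma\wedge A\le\sum_IG(t_j)\le A+1$. With probability at least $1-e^{-\Sigma\wedge A}$, some pair in $I$ satisfies $|X_{ij}|>t_j$.

Fix a pair and condition on $|X_{ij}|>t_j$. The variable $\tilde Y_i-\vartheta_jX_{ij}$ is independent of $X_{ij}$, is centered, and has variance at most $1$. The rank of row $i$ is at most $n$, and its conditional mean is at most $1+npG(t_j)$. Since $m_j\ge m\to\infty$, the inequalities
\begin{equation}\label{goodpair}
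|\tilde Y_i-\vartheta_jX_{ij}|\le H,\qquad \rk(i)\le m_j\log m_j
\end{equation}
hold with conditional probability $1-o(1)$. So the probability that some pair in $I$ has $|X_{ij}|>t_j$ and violates \eqref{goodpair} is at most $(A+1)o(1)$.

Suppose that $|X_{ij}|>t_j$, that \eqref{goodpair} holds, and that $\|\tilde Y\|/\sqrt n\le1+\e/2$. Then $\psi^{lev}=1$ for large $m$, because $H=o(\sqrt{\log m})$. The type II error is thus at most $e^{-\Sigma}+e^{-A}+o(1)$, and $A$ is arbitrary.
\end{proof}

\subsection{Necessity in Theorem \ref{main}}

{\bf Parts (i) and (ii).} Let $d=3$ or $d=4$, and suppose that $A=t^dG(t)/\log t\to\infty$ along a sequence $t\to\infty$. Fix $\beta>1/2$ and any $x_0\in(0,\varphi(\beta))$. Put
\[
n=\lfloor(x_0t/10)^2\rfloor,\qquad \eta=\max(A^{-1/2},1/\log n)\to0 .
\]
Choose $p$ so that $k\sim\eta n^{d/2-1}/\log n$, and $r$ so that $x=x_0$. Then \eqref{S} holds, and
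\[
\tfrac12\log n\le\log p=O(\log n),\qquad k\log p=o(n),\qquad r^2\asymp\eta n^{d/2-2}.
\]
So the sequence satisfies the hypotheses of $\mathbf L$ if $d=3$, and those of $\mathbf L^{un}$ if $d=4$.

By Section \ref{remove}, it remains to detect the vectors satisfying \eqref{flat} with $x'=x_0/2$. For $j\in J$ we have $|\vartheta_j|t\ge(5-o(1))T_p\ge2\sqrt{2\log n}$. Apply Lemma \ref{power} with $t_j=t$ on $J$ and $t_j=\infty$ elsewhere. Since
\[
n|J|G(t)\ge cnkG(t)\asymp\eta A\to\infty,
\]
we get $\gamma(r)\le\gamma^{un}(r)\to0$.

\smallskip\noindent{\bf Parts (iii) and (iv).} Take the design {\bf A4}, with $\beta=3/4$ and $p=n^3$. If $EU^4=\infty$, then $\mu(r)=E\min(r^4U^4,1)$ satisfies $\mu(r)/r^4\to\infty$ as $r\to0$. For $n=\lceil(r^4\mu(r))^{-1/2}\rceil$ we have $nr^4\to0$, $x\to0$ and $n\mu(r)\to\infty$. By Proposition \ref{scale}, $\mathbf L$ fails.

If $|U|$ is not a.s.\ equal to $1$, it is not constant. For $r=n^{-1/5}$ we have $x\to0$ and $nr^4\to\infty$. By the same proposition, $\mathbf L^{un}$ fails. \qed

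\subsection{Upper bound in Theorem \ref{heavy}}

It suffices to treat $0<\lambda<\infty$. If $\lambda=\infty$, we decrease $r$ to an arbitrarily large fixed multiple of $r_*$.

Since $x=O(1)$, we have $n=O(a_{nk}^2\log p)\le(nk)^{2/q+o(1)}$. As $q>2$, this gives $\log n=O(\log k)$, and so $\log n\le C_1^2\log m$ for a constant $C_1\geq1$. Fix $\e\in(0,1)$ and put
\[
r'=\frac r{\sqrt{1+r^2}}\sim r,\qquad s_j=\frac{\sqrt k\,|\vartheta_j|}{r'},\qquad t_*=(1+2\e)\frac{\sqrt{2k\log m}}{r'}.
\]
Then $nkG(t_*)\to(\lambda/(1+2\e))^q$. Let $S$ be a set of $k$ indices containing the support of $\theta\in\Theta_k(r)$, so that $\sum_Ss_j^2\ge k$. For a large constant $C_2\geq C_1$, set
\[
t_j=t_*/s_j\ \text{ if }s_j\le C_2,\qquad t_j=C_1t_*/s_j\ \text{ if }s_j>C_2.
\]
In the first case $npG(t_j)=O(p/k)$, so $m_j=O(m)$. In the second case $|\vartheta_j|t_j\ge(1+2\e)\sqrt{2\log n}$. Hence Lemma \ref{power} applies.

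Let $t_0$ be as in \eqref{potter} with $\delta=(q-2)/2$. If $t_j\le t_0$ for some $j$, then $nG(t_j)\ge nG(t_0)\to\infty$ and we are done. Otherwise, by \eqref{uct} and \eqref{potter},
\[
\frac{G(t_j)}{G(t_*)}\ge
\begin{cases}s_j^q-o(1),&s_j\le C_2,\\[2pt]
\frac12(s_j/C_1)^{(q+2)/2}\ge\frac q2s_j^2,&s_j>C_2,\end{cases}
\]
provided that $C_2$ is large enough. In both cases the ratio is at least $1+\frac q2(s_j^2-1)-o(1)$. Summing over $S$ gives $n\sum_jG(t_j)\ge(1-o(1))nkG(t_*)$. Letting $\e\to0$, we obtain $\limsup\gamma^{un}(r)\le\exp(-\lambda^q)$. The same bound holds for $\gamma\le\gamma^{un}$. \qed

\section{Appendix: Technical results}

\subsection{Uniform integrability}

\begin{lemma}\label{ui}
Under {\bf A3}, $\|\tilde Y\|^2/n\to1$ in probability, uniformly in $p$ and $\theta$. Moreover $E\min(v_1^2,1)\ge c\min(\|\theta\|^2,1)$ for a constant $c>0$.
\end{lemma}

\begin{proof}
Consider the sums $S=\alpha_0\xi_1+\sum_j\alpha_jX_{1j}$ with $\sum_{j\ge0}\alpha_j^2=1$. Given $\e>0$, write $U$ as a bounded centered function of $U$ plus a centered remainder of variance at most $\e$. This splits $S$ into a term with fourth moment at most $C(\e)$ and a term with second moment at most $\e$. So the family of all the $S^2$ is uniformly integrable.

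The first claim is now the weak law of large numbers for such a family. For the second, choose $A\ge1$ with $E\min(S^2,A)\ge1/2$ for all $S$. Taking $S=v_1/\|\theta\|$, we have $\min(v_1^2,1)\ge\min(\|\theta\|^2,1)\min(S^2,A)/A$.
\end{proof}

\subsection{Regular variation}

Let $G$ be regularly varying with index $-q$, where $2<q<4$. We use three standard facts \cite[Theorems 1.5.2, 1.5.6 and 1.5.11]{BGT}. First, as $t\to\infty$,
\begin{equation}\label{uct}
G(t/s)/G(t)\to s^q\quad\text{uniformly in }s\in(0,C],\text{ for every }C.
\end{equation}
Second, for each $\delta>0$ there is $t_0$ such that
\begin{equation}\label{potter}
\tfrac12s^{q-\delta}\le G(t/s)/G(t)\le2s^{q+\delta}\qquad(s\ge1,\ t/s\ge t_0).
\end{equation}
Third, Karamata's theorem applied to \eqref{parts} gives
\begin{equation}\label{kar}
E\omega(bU)\asymp G(1/b)\qquad\text{as }b\to0 .
\end{equation}

\end{document}
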